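\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[sc]{mathpazo}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\sect}[1]{Section~\ref{sec:#1}}
\allowdisplaybreaks

\title{\bf Meeting places on bounded-degree graphs\\ and the $\log^{3}N$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meeting times of two random walkers on a graph, moving one at a time, solve a Sylvester equation with a diagonal correction. This correction is constant on vertex-transitive graphs, but not on all regular graphs. We ask how concentrated it can be. Equivalently, how likely are two walkers, started independently from stationarity, to meet for the first time at a given node? We prove that on every connected, unweighted graph of size $N$ and bounded degree, this probability is $O(1/\log^{3}N)$. The bound is attained by $3$-regular graphs, and any number of nodes growing faster than $\log^{3}N$ can host almost all first meetings. As an application, we find how many irregular nodes it takes to break the rule $b/c>k$ for the evolution of cooperation, under death-Birth updating and weak selection on graphs of this class. If all but $o(\log^{3}N)$ nodes have degree $k$, then the critical benefit-to-cost ratio tends to $k$, however the graph is wired. With $\omega(\log^{3}N)$ exceptions, it can tend to any prescribed integer $k'\geqslant 3$.
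\end{abstract}

\section{Introduction}
Under weak selection, the effect of a network on the evolution of cooperation is determined by the meeting times of two random walkers \citep{allen2017,mcavoy2020}. Consider a connected, undirected graph on $N\geqslant 2$ nodes, without self-loops, whose nonzero edge weights $W_{ij}$ are scaled to be at least $1$. Write $w_{i}\coloneqq\sum_{j}W_{ij}$ and $\Omega\coloneqq\sum_{i}w_{i}$. The random walk has transition probabilities $P_{ij}\coloneqq W_{ij}/w_{i}$ and stationary distribution $\pi_{i}\coloneqq w_{i}/\Omega$. In the lazy pair walk, a fair coin decides at each step which of two walkers moves. The expected number of steps $\tau_{ij}$ until walkers from $i$ and $j$ meet satisfies $\tau_{ii}=0$ and
\begin{align}
\tau-\frac{1}{2}P\tau-\frac{1}{2}\tau P^{\T} &= \one\one^{\T}-\mathrm{diag}(r), & r_{i} &\coloneqq 1+\sum_{j}P_{ij}\tau_{ij}. \label{eq:sylvester}
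\end{align}
Here $r_{i}$ is the \emph{remeeting time} of two walkers that both start at $i$.

\citet{mcavoy2026} computes all meeting times in near-cubic time by first solving for the diagonal correction, $-\mathrm{diag}(r)$. That paper observes that $r$ is constant on vertex-transitive graphs but not on the Frucht graph, which is $3$-regular. We ask how far this failure can go. On a regular graph, the entries of $r$ add up to $N^{2}$. Can one node, or a few, carry a fixed share of this total? The question has a direct meaning for the walkers, because
\begin{align}
\mu_{i} &\coloneqq \pi_{i}^{2}r_{i} \label{eq:mu}
\end{align}
is the probability that two walkers, started independently from $\pi$, first meet at $i$ (\sect{place}). A meeting at time zero counts.

The known general bounds do not decide the question. Both the identity $\sum_{i}\pi_{i}^{2}r_{i}=1$ \citep{allen2017} and the comparison of meeting times with hitting times \citep{aldous2002} give $r_{i}=O(N^{2})$ on unweighted graphs of bounded degree, which says nothing about $\mu_{i}$. Better estimates use the spectral gap. When all $w_{i}$ are equal, \citet{allen2019} bound $r_{i}$ asymptotically by $N$ divided by the gap. \citet{benjamini2014} bound the hitting distribution of an arbitrary set in terms of the gap, and $\mu$ is such a distribution for the pair walk. These estimates become trivial once the gap is below $1/N$. In the other direction, \citet{addario2016} construct a chain whose meetings tend to occur away from the bulk of $\pi$. To our knowledge, it was not known whether $\max_{i}\mu_{i}$ must tend to zero on bounded-degree graphs.

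We show that $r_{i}=O(\Omega^{2}/\log^{3}\Omega)$ on every graph as above, with no assumption on the gap or the degrees (Theorem~\ref{thm:upper}). On unweighted graphs of bounded degree, this reads $\mu_{i}=O(1/\log^{3}N)$. The order is attained by a small expander with long legs attached, which can be chosen $3$-regular (Theorem~\ref{thm:sharp}). We prove both results in \sect{correction}. In \sect{evol}, we deduce that $\log^{3}N$ is also the number of irregular nodes at which the rule $b/c>k$ of \citet{ohtsuki2006} can begin to fail on unweighted graphs of bounded degree.

\section{The size of the diagonal correction}\label{sec:correction}
We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. Until \sect{spiders}, all implied constants are absolute and $a$ is an arbitrary fixed node.

The upper bound compares about $\log\Omega$ time scales around $a$. Roughly, if the graph is wide at a given scale, then that scale carries a large part of $\mu$. If it is narrow, then the mass found at earlier scales makes a certain potential grow quickly. We show that neither effect can be kept small enough unless $r_{a}$ is small.

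\subsection{The first meeting place}\label{sec:place}
With $L\coloneqq I-P$ and $T\coloneqq\tau/2$, \eq{sylvester} becomes
\begin{align}
LT+TL^{\T} &= \one\one^{\T}-\mathrm{diag}(r). \label{eq:lyapunov}
\end{align}
By reversibility, the map $H\mapsto LH+HL^{\T}$ is self-adjoint for $\langle H,H'\rangle\coloneqq\sum_{i,j}\pi_{i}\pi_{j}H_{ij}H'_{ij}$. Let $H_{ij}$ be the probability that walkers from $i$ and $j$ first meet at $a$. Then $LH+HL^{\T}$ vanishes off the diagonal, while $T$ vanishes on it, so
\begin{align*}
0 &= \langle LH+HL^{\T},T\rangle=\langle H,LT+TL^{\T}\rangle=\sum_{i,j}\pi_{i}\pi_{j}H_{ij}-\pi_{a}^{2}r_{a}.
\end{align*}
This is a form of Kac's return-time formula. It justifies the interpretation of \eq{mu} and shows that $\sum_{i}\mu_{i}=1$. The quantity that we need to bound is
\begin{align*}
\varepsilon &\coloneqq r_{a}/\Omega^{2}=\mu_{a}/w_{a}^{2}\leqslant\mu_{a}\leqslant 1.
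\end{align*}

\subsection{Green's functions and resistance}\label{sec:green}
The tools of this subsection are standard \citep{aldous2002,lyons2016}. Let $p_{t}\coloneqq e^{-tL}$ be the transition matrix of the continuous-time walk, and set
\begin{align*}
h_{t}(x,y) &\coloneqq \frac{p_{t}(x,y)}{w_{y}}, & g_{\lambda}(x,y) &\coloneqq \int_{0}^{\infty}e^{-\lambda t}h_{t}(x,y)\,dt \qquad (\lambda>0).
\end{align*}
Both kernels are symmetric. Moreover, $h_{t}\leqslant 1$, the function $t\mapsto h_{t}(x,x)$ is nonincreasing, and $h_{t}(x,y)^{2}\leqslant h_{t}(x,x)h_{t}(y,y)$. In terms of the energy $\En(f)\coloneqq\sum_{\{x,y\}}W_{xy}(f(x)-f(y))^{2}$, Dirichlet's principle states that
\begin{align}
\frac{1}{g_{\lambda}(x,x)} &= \min_{f\,:\,f(x)=1}\Big\{\En(f)+\lambda\sum_{y}w_{y}f(y)^{2}\Big\}. \label{eq:dirichlet}
\end{align}

Suppose that $\lambda\geqslant\Omega^{-2}$. If $f\geqslant 1/2$ everywhere, then the expression in braces is at least $\lambda\Omega/4\geqslant\sqrt{\lambda}/4$. Otherwise, a shortest path from $x$ to $\{f<1/2\}$, with $j$ edges, contributes at least $1/(4j)+\lambda j/4\geqslant\sqrt{\lambda}/2$. This proves the first of the bounds
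\begin{align}
g_{\lambda}(x,x) &\leqslant \frac{4}{\sqrt{\lambda}}\quad(\lambda\geqslant\Omega^{-2}), & h_{t}(x,y) &\leqslant 7\left(\frac{1}{\sqrt{t}}+\frac{1}{\Omega}\right)\quad(t>0). \label{eq:heat}
\end{align}
The second follows from $g_{1/t}(x,x)\geqslant(1-e^{-1})\,t\,h_{t}(x,x)$ when $t\leqslant\Omega^{2}$, and from monotonicity when $t>\Omega^{2}$.

Let $R(y)$ be the effective resistance between $a$ and $y$, which is at most their graph distance. Let $u_{\lambda}(y)\coloneqq g_{\lambda}(a,y)/g_{\lambda}(a,a)$. This is the Laplace transform of the time to hit $a$ from $y$, so it lies in $[0,1]$ and is nonincreasing in $\lambda$. It satisfies $(L+\lambda)u_{\lambda}\geqslant 0$, with equality away from $a$. We need three inequalities:
\begin{subequations}
\begin{align}
g_{\lambda}(y,y) &\leqslant R(y)+u_{\lambda}(y)^{2}g_{\lambda}(a,a); \label{eq:resA}\\
R(y)u_{\lambda}(y) &\leqslant g_{\lambda}(y,y); \label{eq:resB}\\
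g_{\lambda}(a,y) &\geqslant g_{\lambda}(a,a)-R(y). \label{eq:resC}
\end{align}
\end{subequations}
They are trivial for $y=a$, so let $y\neq a$. Let $g^{\circ}_{\lambda}$ be the Green's function of the walk killed at $a$, so that $g^{\circ}_{\lambda}(x,y)\leqslant g^{\circ}_{0}(y,y)=R(y)$. The strong Markov property gives $g_{\lambda}(y,y)=g^{\circ}_{\lambda}(y,y)+u_{\lambda}(y)g_{\lambda}(a,y)$, and hence \eq{resA}. Next, let $v(x)$ be the probability of reaching $y$ before $a$ from $x$. Then
\begin{align*}
u_{\lambda}(y) &= \sum_{x}W_{ax}\,g^{\circ}_{\lambda}(x,y)\leqslant g_{\lambda}(y,y)\sum_{x}W_{ax}v(x)=\frac{g_{\lambda}(y,y)}{R(y)},
\end{align*}
which is \eq{resB}. Finally, $1-u_{\lambda}$ vanishes at $a$, and $L(1-u_{\lambda})=\lambda u_{\lambda}$ elsewhere. Thus
\begin{align*}
1-u_{\lambda}(y) &= \lambda\sum_{x}g^{\circ}_{0}(x,y)w_{x}u_{\lambda}(x)\leqslant R(y)\,\lambda\sum_{x}w_{x}u_{\lambda}(x)=\frac{R(y)}{g_{\lambda}(a,a)},
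\end{align*}
which is \eq{resC}.

\subsection{A superharmonic potential}\label{sec:potential}
Our main object is the potential
\begin{align}
U_{\lambda}(x) &\coloneqq \sum_{y}\mu_{y}\int_{0}^{\infty}e^{-\lambda t}h_{t}(x,y)^{2}\,dt=\frac{1}{\Omega^{2}}\sum_{y}r_{y}\int_{0}^{\infty}e^{-\lambda t}p_{t}(x,y)^{2}\,dt. \label{eq:U}
\end{align}
Up to diagonal scaling, its kernel is a damped version of the matrix $M$ from which \citet{mcavoy2026} obtains the diagonal correction. \eq{lyapunov} implies that
\begin{align}
\frac{d}{dt}\left(p_{t}Tp_{t}^{\T}\right) &= p_{t}\,\mathrm{diag}(r)\,p_{t}^{\T}-\one\one^{\T}. \label{eq:flow}
\end{align}
Taking the Laplace transform of a diagonal entry, and using $T_{xx}=0$, gives
\begin{align}
\Omega^{2}U_{\lambda}(x) &= \frac{1}{\lambda}+\lambda\int_{0}^{\infty}e^{-\lambda t}\left(p_{t}Tp_{t}^{\T}\right)_{xx}dt\leqslant\frac{1}{\lambda}+\max_{i,j}T_{ij}. \label{eq:Uupper}
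\end{align}
Evaluating \eq{flow} as a quadratic form on the difference of two coordinate vectors, and integrating over $t$, gives
\begin{align}
\tau_{xz} &= \sum_{y}r_{y}\int_{0}^{\infty}\left(p_{t}(x,y)-p_{t}(z,y)\right)^{2}dt. \label{eq:hilbert}
\end{align}

For $f_{t}\coloneqq p_{t}(\cdot,y)$, expanding the square shows that
\begin{align*}
\left(\partial_{t}+L\right)(f_{t}^{2})(x) &= -\sum_{z}P_{xz}\left(f_{t}(x)-f_{t}(z)\right)^{2}.
\end{align*}
Multiply by $r_{y}e^{-\lambda t}$, integrate by parts in $t$, and sum over $y$. By \eq{hilbert},
\begin{align*}
\Omega^{2}(L+\lambda)U_{\lambda}(x) &= r_{x}-\sum_{z}P_{xz}\sum_{y}r_{y}\int_{0}^{\infty}e^{-\lambda t}\left(p_{t}(x,y)-p_{t}(z,y)\right)^{2}dt \\
&\geqslant r_{x}-\sum_{z}P_{xz}\tau_{xz}=1.
\end{align*}
So, although $U_{\lambda}$ is built from two walkers, it is superharmonic for a single walker killed at rate $\lambda$. The maximum principle now yields
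\begin{align}
U_{\lambda}(x) &\geqslant u_{\lambda}(x)\,U_{\lambda}(a)\qquad\text{for every node }x. \label{eq:super}
\end{align}

\subsection{Comparing consecutive scales}\label{sec:scales}
Let $S\coloneqq\lfloor\log_{2}\Omega\rfloor$ and $\lambda_{n}\coloneqq 4^{-n}$ for $0\leqslant n\leqslant S$, so that $\lambda_{n}\geqslant\Omega^{-2}$. We abbreviate $g_{\lambda_{n}}$ and $u_{\lambda_{n}}$ to $g_{n}$ and $u_{n}$, and define
\begin{align*}
\theta_{n} &\coloneqq U_{\lambda_{n}}(a), & \gamma_{n} &\coloneqq \frac{1}{g_{n}(a,a)}, & Q_{n} &\coloneqq \sum_{y}\mu_{y}u_{n}(y)^{2}, & m_{n} &\coloneqq \sum_{y}\mu_{y}\chi_{n}(y).
\end{align*}
Here $\chi_{n}(y)\coloneqq\min\{R(y)/2^{n},\,2^{n}/R(y)\}$ for $y\neq a$, and $\chi_{n}(a)\coloneqq 0$. Informally, $m_{n}$ is the mass of $\mu$ at resistance about $2^{n}$ from $a$, and $Q_{n}$ is the mass within reach of $a$ in time $4^{n}$. Summing two geometric series gives $\sum_{n}\chi_{n}(y)\leqslant 4$. The sequence $\theta_{n}$ is nondecreasing, and $\theta_{0}\geqslant\varepsilon/3$ because $p_{t}(a,a)\geqslant e^{-t}$.

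Fix $1\leqslant n\leqslant S$. The resolvent identity gives $\sum_{x}w_{x}u_{n}(x)u_{n-1}(x)=4^{n}(\gamma_{n-1}-\gamma_{n})/3$. Summing \eq{super}, at $\lambda=\lambda_{n-1}$, against $w_{x}u_{n}(x)$ therefore gives
\begin{align}
\frac{4^{n}}{3}(\gamma_{n-1}-\gamma_{n})\,\theta_{n-1} &\leqslant \sum_{y}\mu_{y}\Phi_{n}(y), \label{eq:tested}
\end{align}
where
\begin{align*}
\Phi_{n}(y) &\coloneqq \int_{0}^{\infty}e^{-4\lambda_{n}t}\sum_{x}w_{x}u_{n}(x)h_{t}(x,y)^{2}\,dt.
\end{align*}
We bound $\Phi_{n}$ in two ways. First, $u_{n}\leqslant 1$ and $\sum_{x}w_{x}h_{t}(x,y)^{2}=h_{2t}(y,y)$, so
\begin{align}
\Phi_{n}(y) &\leqslant g_{n}(y,y)\leqslant 4\cdot 2^{n}. \label{eq:near}
\end{align}
Second, apply \eq{heat} to one factor of $h_{t}$. What remains is $(p_{t}u_{n})(y)$, which is at most $e^{\lambda_{n}t}u_{n}(y)$ because $(L+\lambda_{n})u_{n}\geqslant 0$. Together with \eq{resB}, this gives, for $y\neq a$,
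\begin{align}
\Phi_{n}(y) &\leqslant 7u_{n}(y)\int_{0}^{\infty}e^{-3\lambda_{n}t}\left(\frac{1}{\sqrt{t}}+\frac{1}{\Omega}\right)dt\lesssim 2^{n}u_{n}(y)\lesssim\frac{4^{n}}{R(y)}. \label{eq:far}
\end{align}
Use Eqs.~(\ref{eq:near}) and (\ref{eq:resA}) when $R(y)\leqslant 2^{n}$, and \eq{far} otherwise. Then \eq{tested} becomes
\begin{align}
\frac{4^{n}}{3}(\gamma_{n-1}-\gamma_{n})\,\theta_{n-1} &\leqslant O\left(2^{n}m_{n}\right)+\frac{Q_{n}}{\gamma_{n}}. \label{eq:first}
\end{align}

We also record a cruder consequence. Eqs.~(\ref{eq:tested}) and (\ref{eq:near}) give $\gamma_{n-1}-\gamma_{n}\leqslant 36\cdot 2^{-n}/\varepsilon$, and taking $f=1$ in \eq{dirichlet} gives $\gamma_{S}\leqslant 4^{-S}\Omega\leqslant 2\cdot 2^{-S}$. Summing the differences,
\begin{align}
\gamma_{n} &\leqslant 38\cdot 2^{-n}/\varepsilon\qquad(0\leqslant n\leqslant S). \label{eq:crude}
\end{align}

Now suppose that the index $n$ satisfies
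\begin{align}
\gamma_{n-1} &\geqslant \tfrac{3}{2}\gamma_{n} \qquad\text{and}\qquad \theta_{n}\leqslant 1.01\,\theta_{n-1}. \label{eq:good}
\end{align}
Since $u_{n-1}\leqslant u_{n}$, the first condition implies
\begin{align*}
g_{n}(a,y)-g_{n-1}(a,y) &\geqslant u_{n}(y)\left(\frac{1}{\gamma_{n}}-\frac{1}{\gamma_{n-1}}\right)\geqslant\frac{u_{n}(y)}{3\gamma_{n}}.
\end{align*}
The positive measure $(e^{-\lambda_{n}t}-e^{-4\lambda_{n}t})\,dt$ has total mass $3/(4\lambda_{n})$. The Cauchy-Schwarz inequality for this measure gives
\begin{align}
\theta_{n}-\theta_{n-1} &\geqslant \frac{4\lambda_{n}}{3}\sum_{y}\mu_{y}\left(g_{n}(a,y)-g_{n-1}(a,y)\right)^{2}\geqslant\frac{4}{27}\cdot\frac{Q_{n}}{4^{n}\gamma_{n}^{2}}. \label{eq:second}
\end{align}
By \eq{second} and the second condition, $Q_{n}/\gamma_{n}\leqslant 4^{n}\gamma_{n}\theta_{n-1}/12$. By the first condition, the left-hand side of \eq{first} is at least $4^{n}\gamma_{n}\theta_{n-1}/6$. Hence $2^{n}\gamma_{n}\theta_{n-1}\lesssim m_{n}$. Dividing \eq{second} by $\theta_{n-1}\theta_{n}$, we can now eliminate $\gamma_{n}$ and conclude that
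\begin{align}
\frac{1}{\theta_{n-1}}-\frac{1}{\theta_{n}} &\gtrsim \frac{Q_{n}}{m_{n}^{2}}\qquad\text{whenever \eq{good} holds.} \label{eq:key}
\end{align}

\subsection{Summing over scales}\label{sec:sum}
We claim that $\varepsilon\lesssim S^{-3}$. Since $\varepsilon\leqslant 1$, we may assume that $S$ exceeds a large absolute constant. We may also assume that $\varepsilon\geqslant S^{-3}$. Let
\begin{align*}
Y_{n} &\coloneqq \varepsilon+m_{1}+\cdots+m_{n}\in[\varepsilon,5], & \sigma &\coloneqq \left\lceil\log_{2}\left(152/\varepsilon^{2}\right)\right\rceil=O(\log S).
\end{align*}

We first show that the mass counted by $Y$ is also counted by $Q$, after a delay of $\sigma$ scales. Let $\sigma\leqslant n\leqslant S$. If $R(y)\leqslant\varepsilon 2^{n}/76$, then Eqs.~(\ref{eq:resC}) and (\ref{eq:crude}) give $u_{n}(y)\geqslant 1/2$, and so $\sum_{j}\chi_{j}(y)\leqslant 16u_{n}(y)^{2}$. Otherwise, $\sum_{j\leqslant n-\sigma}\chi_{j}(y)\leqslant 2^{n-\sigma+1}/R(y)\leqslant\varepsilon$. Averaging over $\mu$, and using $Q_{n}\geqslant\mu_{a}\geqslant\varepsilon$,
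\begin{align}
Y_{n-\sigma} &\leqslant 16Q_{n}+2\varepsilon\leqslant 18Q_{n}. \label{eq:delay}
\end{align}

Call $n\in\{\sigma,\dots,S\}$ \emph{good} if \eq{good} holds and $Y_{n}\leqslant 2Y_{n-\sigma}$. We count the good indices by treating the three conditions in turn.
\begin{itemize}
\item By \eq{dirichlet}, $\gamma_{n-1}\leqslant 4\gamma_{n}$ for every $n$. By \eq{heat}, $\gamma_{0}\geqslant 1/4$, so $\gamma_{0}/\gamma_{S}\geqslant 2^{S-3}$. If at most $S/4$ indices had $\gamma_{n-1}\geqslant\frac{3}{2}\gamma_{n}$, then $\gamma_{0}/\gamma_{S}\leqslant 4^{S/4}(3/2)^{3S/4}<1.92^{S}$, which is impossible for large $S$. So more than $S/4$ indices satisfy this condition.
\item By \eq{heat} and $h_{t}\leqslant 1$, we have $\theta_{S}\lesssim S$, and hence $\theta_{S}/\theta_{0}\lesssim S^{4}$. Thus $\theta_{n}>1.01\,\theta_{n-1}$ for only $O(\log S)$ indices.
\item The product of $Y_{n}/Y_{n-\sigma}$ over $\sigma\leqslant n\leqslant S$ telescopes to at most $(5/\varepsilon)^{\sigma}$, and each factor is at least $1$. Thus $Y_{n}>2Y_{n-\sigma}$ for only $O(\log^{2}S)$ indices.
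\end{itemize}
It follows that at least $S/5$ indices are good.

Let $\delta_{n}\coloneqq\sqrt{Y_{n}}-\sqrt{Y_{n-1}}$, so that $m_{n}\leqslant 2\delta_{n}\sqrt{Y_{n}}$. For good $n$, Eqs.~(\ref{eq:key}) and (\ref{eq:delay}) give
\begin{align*}
\frac{1}{\theta_{n-1}}-\frac{1}{\theta_{n}} &\gtrsim \frac{Y_{n}}{m_{n}^{2}}\geqslant\frac{1}{4\delta_{n}^{2}}.
\end{align*}
Telescoping, $\sum_{n\text{ good}}\delta_{n}^{-2}\lesssim 1/\theta_{0}\leqslant 3/\varepsilon$ and $\sum_{n}\delta_{n}\leqslant\sqrt{5}$. By H\"older's inequality,
\begin{align*}
\frac{S}{5} &\leqslant \Big(\sum_{n\text{ good}}\delta_{n}\Big)^{2/3}\Big(\sum_{n\text{ good}}\delta_{n}^{-2}\Big)^{1/3}\lesssim\varepsilon^{-1/3}.
\end{align*}
This proves the claim, and with it our first theorem.

\begin{theorem}\label{thm:upper}
On every connected, undirected graph with $N\geqslant 2$, no self-loops, and edge weights at least $1$, every node $a$ satisfies
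\begin{align*}
r_{a} &= O\left(\frac{\Omega^{2}}{\log^{3}\Omega}\right) \qquad\text{and}\qquad \mu_{a}=O\left(\frac{w_{a}^{2}}{\log^{3}\Omega}\right),
\end{align*}
with absolute implied constants. In particular, $\mu_{a}=O(\Delta^{2}/\log^{3}N)$ on unweighted graphs of maximum degree $\Delta$.
\end{theorem}

\subsection{Expanders with long legs}\label{sec:spiders}
We now construct graphs that attain this bound. From here on, graphs are simple and unweighted. Fix constants $\Delta$ and $\beta>0$, on which implied constants may depend. A \emph{spider} is a graph of maximum degree at most $\Delta$ that consists of a core and $q$ legs, as follows.
\begin{itemize}
\item The core is a set $Z$ of $K$ nodes inducing an expander. Precisely, for every $f$, the energy of $f$ on the edges inside $Z$ is at least $\beta\sum_{x\in Z}(f(x)-f_{Z})^{2}$, where $f_{Z}$ is the average of $f$ over $Z$.
\item Each leg is a connected graph, joined to the rest of the spider by a single edge. This edge ends at a core node, called the leg's \emph{base}, and different legs have different bases.
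\item Each leg has at most $\Delta$ nodes at any given distance from $Z$, and its greatest distance from $Z$ lies between $\ell$ and $2\ell$.
\end{itemize}
We assume that $2\leqslant q\leqslant K\leqslant\ell$. Then $N\asymp\Omega\asymp q\ell$ and $\log N\asymp\log\ell$. Set
\begin{align*}
\xi &\coloneqq \frac{1}{K}+\frac{\log N}{q^{2}}.
\end{align*}
We show that all meeting times are $O(\xi\Omega^{2})$, and then that this leaves little mass on the legs.

\paragraph{Meeting times.}
For a leg with base $z$, the Cauchy-Schwarz inequality along shortest paths bounds the sum of $(f(x)-f(z))^{2}$ over the leg by $O(\ell^{2})$ times the energy on that leg, including its joining edge. With the expansion of the core, this gives $\sum_{x}(f(x)-f_{Z})^{2}\lesssim\ell^{2}\En(f)$. Writing $\nu(f)$ for the mean of $f$ under a distribution $\nu$, we deduce that
\begin{align}
\sum_{x}w_{x}\left(f(x)-\pi(f)\right)^{2} &\lesssim \ell^{2}\En(f). \label{eq:poincare}
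\end{align}

In each leg, choose a shortest path from the base to a farthest node. Let $J\coloneqq\lfloor\log_{2}\ell\rfloor$. For $0\leqslant j<J$, let $\nu_{j}$ be uniform on the $q2^{j}$ nodes of these paths whose distance from $Z$ lies in $[2^{j},2^{j+1})$. Let $\nu_{-1}$ be uniform on $Z$, and let $\nu_{J}\coloneqq\pi$. Then $\max_{y}\nu_{j}(y)\lesssim 1/(q2^{j})$ for $-1\leqslant j\leqslant J$. Moreover,
\begin{align}
\left(\nu_{j}(f)-\nu_{j-1}(f)\right)^{2} &\lesssim \frac{2^{j}}{q}\,\En(f)\qquad(0\leqslant j\leqslant J). \label{eq:step}
\end{align}
For $0<j<J$, this follows from the Cauchy-Schwarz inequality, first along each path and then across the $q$ legs. For $j=0$, the left-hand side is at most $\nu_{0}((f-f_{Z})^{2})$, which is $O(\En(f)/q)$ because the core expands and the bases are distinct. For $j=J$, it is at most $\nu_{J-1}((f-\pi(f))^{2})$, which is $O(\ell\,\En(f)/q)$ by \eq{poincare}.

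Let $\overline{T}\coloneqq\pi^{\T}T\pi$, and let $e(y)$ be the energy of the $y$th column of $T$. Summing \eq{lyapunov} against $w_{x}w_{y}T_{xy}$ gives $2\sum_{y}w_{y}e(y)=\Omega^{2}\overline{T}$, so $\sum_{y}e(y)\leqslant\Omega^{2}\overline{T}$. The $y$th column of $T$ vanishes at $y$, so the expansion of the core gives
\begin{align*}
\nu_{-1}^{\T}T\nu_{-1} &\leqslant \frac{1}{K}\sum_{y\in Z}\sqrt{e(y)/\beta}\lesssim\sqrt{\Omega^{2}\overline{T}/K}.
\end{align*}
Let $A_{j}$ be the support of $\nu_{j-1}+\nu_{j}$. Applying \eq{step} to each column of the symmetric matrix $T$, and then the Cauchy-Schwarz inequality,
\begin{align*}
\left|\nu_{j}^{\T}T\nu_{j}-\nu_{j-1}^{\T}T\nu_{j-1}\right| &= \left|(\nu_{j}-\nu_{j-1})^{\T}T(\nu_{j}+\nu_{j-1})\right|\lesssim\frac{1}{q}\Big(\sum_{y\in A_{j}}e(y)\Big)^{1/2}.
\end{align*}
Each node lies in at most three of the sets $A_{0},\dots,A_{J}$. Summing over $j$ therefore gives $\overline{T}\lesssim(\xi\Omega^{2}\overline{T})^{1/2}$, that is, $\overline{T}\lesssim\xi\Omega^{2}$.

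By \eq{poincare}, the spectral gap of $L$ is at least a constant times $\ell^{-2}$. So there is a time $t_{0}\lesssim\ell^{2}\log N\lesssim\xi\Omega^{2}$ at which $p_{t_{0}}(x,y)\leqslant 2\pi_{y}$ for all $x$ and $y$. Every entry of the right-hand side of \eq{flow} is at least $-1$. Integrating it up to $t_{0}$ gives
\begin{align}
\max_{i,j}T_{ij} &\leqslant t_{0}+4\overline{T}\lesssim\xi\Omega^{2}. \label{eq:Tmax}
\end{align}

\paragraph{Mass on the legs.}
Let $x$ be a leg node at distance $\rho$ from $Z$, and take $\lambda=\rho^{-2}$. The function $\max\{0,1-\mathrm{dist}(x,\cdot)/\rho\}$ is supported on $O(\rho)$ nodes of the leg. Inserting it into \eq{dirichlet} gives $g_{\lambda}(x,x)\geqslant 2\alpha\rho$ for a constant $\alpha\in(0,1)$. By \eq{resC} with $a=x$, we have $g_{\lambda}(x,y)\geqslant\alpha\rho$ whenever $\mathrm{dist}(x,y)\leqslant\alpha\rho$. Hence
\begin{align}
\alpha^{2}\mu\left(\{y:\mathrm{dist}(x,y)\leqslant\alpha\rho\}\right) &\leqslant \lambda\sum_{y}\mu_{y}g_{\lambda}(x,y)^{2}\leqslant U_{\lambda}(x)\lesssim\xi. \label{eq:ball}
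\end{align}
The second step is the Cauchy-Schwarz inequality in $t$, and the third uses Eqs.~(\ref{eq:Uupper}) and (\ref{eq:Tmax}).

Among the nodes of one leg whose distance from $Z$ lies in $[2^{j},2^{j+1})$, choose a maximal set with pairwise distances greater than $\alpha 2^{j}$. The balls of radius $\alpha 2^{j-1}$ around the chosen nodes are disjoint. Each has at least $\alpha 2^{j-1}$ nodes, and all of them lie among the $O(2^{j})$ nodes of this leg within distance $2^{j+2}$ of $Z$. So only $O(1)$ nodes are chosen, and by maximality the balls of radius $\alpha 2^{j}$ around them cover this part of the leg. Thus $O(\log N)$ balls as in \eq{ball} cover each leg, and
\begin{align}
1-\mu(Z) &\lesssim q\,\xi\log N=\frac{q\log N}{K}+\frac{\log^{2}N}{q}. \label{eq:tradeoff}
\end{align}
Balancing the two terms gives
\begin{align}
1-\mu(Z) &\lesssim \sqrt{\frac{\log^{3}N}{K}}\qquad\text{when }q\asymp\sqrt{K\log N}. \label{eq:core}
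\end{align}

\paragraph{Regular examples.}
For every degree $d\geqslant 3$ there is a $\beta>0$ such that $d$-regular graphs with the expansion required of a core exist on every sufficiently large even number of nodes \citep{friedman2008}. For the legs, define a \emph{$k$-bead} to be the complete graph on $k+1$ nodes with one edge removed. The ends of the removed edge are its entrance and exit. In a \emph{chain} of $k$-beads, an edge joins each exit to the next entrance. All nodes then have degree $k$, except for the first entrance and the last exit.

Let $N$ be large and even, let $K_{0}$ be even with $\log^{3}N\leqslant K_{0}\leqslant\log^{4}N$, and let $q\coloneqq\lceil\sqrt{K_{0}\log N}\,\rceil$. Take a $3$-regular expander on $K_{0}$ nodes and subdivide $q$ of its edges once, which changes $\beta$ by at most a constant factor. This is the core, of size $K=K_{0}+q\leqslant 2K_{0}$. Attach a chain of $3$-beads to each subdividing node. Close each chain by joining its last exit to the degree-two node of a cap, where a cap is a connected $3$-regular graph on four or six nodes with one edge subdivided. Beads have four nodes and caps have five or seven, so we can reach exactly $N$ nodes while spreading the beads as evenly as possible. The result is a $3$-regular spider to which \eq{core} applies.

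If $K_{0}$ is a sufficiently large constant multiple of $\log^{3}N$, then $\mu(Z)\geqslant 1/2$, and for $s\leqslant K$ the $s$ heaviest core nodes have mass at least $s/(2K)$. If $s/\log^{3}N\to\infty$, we instead take $K_{0}$ to be the largest even integer not exceeding $\min\{s/2,\log^{4}N\}$. Then $K\leqslant s$ and $\mu(Z)\to 1$. Combined with Theorem~\ref{thm:upper}, these two choices answer the question of the introduction.

\begin{theorem}\label{thm:sharp}
Let $N$ be even and sufficiently large, and let $1\leqslant s\leqslant N$. The maximum of $\mu(A)$, over connected $3$-regular graphs of size $N$ and sets $A$ of $s$ nodes, is
\begin{align*}
\Theta\left(\min\left\{1,\frac{s}{\log^{3}N}\right\}\right),
\end{align*}
and it tends to $1$ if $s/\log^{3}N\to\infty$. In particular, the largest remeeting time on such graphs is $\Theta(N^{2}/\log^{3}N)$, although the average remeeting time on each of them is $N$.
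\end{theorem}

\section{Applications to evolutionary dynamics}\label{sec:evol}

\subsection{Critical ratios and meeting places}
In the social-goods model of \citet{mcavoy2020}, a producer at $i$ pays $C_{ij}$ to give $B_{ij}$ to a neighbor $j$. We consider \emph{pp} goods, with $(B_{ij},C_{ij})=(bW_{ij},cW_{ij})$, and \emph{ff} goods, with $(B_{ij},C_{ij})=(bP_{ij},cP_{ij})$. Assume death-Birth updating and uniformly placed mutants. Weak selection then favors the fixation of producers over that of non-producers when
\begin{align}
\sum_{i,j}\pi_{i}B_{ji}\left(P^{2}\tau-\tau\right)_{ij} &> \sum_{i,j}\pi_{i}C_{ij}\left(P^{2}\tau\right)_{ii}. \label{eq:selection}
\end{align}
This is the condition of \citet{mcavoy2020}, as stated in \citet[Section~3.1]{mcavoy2026}, after cancelling the terms without $\tau$ and using reversibility. When the coefficient of $b$ is positive, it takes the form $b/c>(b/c)^{\ast}$.

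On large $k$-regular graphs, $(b/c)^{\ast}$ approaches $k$ regardless of the wiring \citep{ohtsuki2006,chen2013}. On graphs with large hubs, by contrast, very small changes can alter it drastically \citep{allen2017}. To see what happens in between, suppose that all degrees are at most $\Delta$, and let implied constants depend on $\Delta$. For $k\leqslant\Delta$, define
\begin{align*}
\eta_{k} &\coloneqq \mu\left(\{x: x\text{ is within distance }3\text{ of a node whose degree is not }k\}\right)+\frac{1}{N}.
\end{align*}

We start with the averaged payoffs of \citet{allen2017}, given by $B_{ji}=bP_{ij}$ and $C_{ij}=cP_{ij}$, and recall their calculation. With $t_{n}\coloneqq\sum_{i,j}\pi_{i}(P^{n})_{ij}\tau_{ij}$, the two sides of \eq{selection} are $b(t_{3}-t_{1})$ and $ct_{2}$. Summing \eq{sylvester} against $\pi_{i}(P^{n})_{ij}$ gives $t_{n+1}-t_{n}=\sum_{i}\pi_{i}r_{i}(P^{n})_{ii}-1$. Since $t_{0}=0$ and $P_{ii}=0$,
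\begin{align*}
t_{2} &= \Omega\sum_{i}\frac{\mu_{i}}{w_{i}}-2=\Omega\left(\frac{1}{k}+O(\eta_{k})\right); \\
t_{3}-t_{1} &= \Omega\sum_{i}\frac{\mu_{i}(P^{2})_{ii}}{w_{i}}-2=\Omega\left(\frac{1}{k^{2}}+O(\eta_{k})\right).
\end{align*}

Now consider ff goods, or pp goods with both sides of \eq{selection} divided by $k$. The terms indexed by adjacent nodes $i$ and $j$ agree with those for averaged payoffs whenever $w_{i}=w_{j}=k$. In every other nonzero term, $i$ is within distance $1$ of a node whose degree is not $k$, and only meeting times between nodes within distance $2$ of $i$ appear. By \eq{hilbert}, $\sqrt{\tau}$ satisfies the triangle inequality. Also, $\tau_{xz}\leqslant\Delta r_{x}\leqslant\Delta\Omega^{2}\mu_{x}$ for adjacent $x$ and $z$. So the coefficient of $b$ or $c$ in such a term is $O(\Omega)$ times the $\mu$-mass within distance $2$ of $i$. Because degrees are bounded, these errors add up to $O(\Omega\eta_{k})$. Therefore, once $\eta_{k}$ is below a constant depending on $\Delta$, the coefficient of $b$ is positive and
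\begin{align}
(b/c)^{\ast} &= k+O(\eta_{k}) \label{eq:ratio}
\end{align}
for both kinds of goods. In words, the critical ratio is set by the degrees near the places where ancestral lineages first meet.

\subsection{Robustness of the rule $b/c>k$}
Suppose that all but $s$ nodes have degree $k$. Then $O(s)$ nodes lie within distance $3$ of an exception, and Theorem~\ref{thm:upper} gives $\eta_{k}\lesssim s/\log^{3}N+1/N$.

For the converse, fix $k\geqslant 2$ and $k'\geqslant 3$, and suppose that $s/\log^{3}N\to\infty$. Let $K$ be the largest even integer not exceeding $\min\{s/2,\log^{4}N\}$, and let $q\coloneqq\lceil\sqrt{K\log N}\,\rceil$. Take a $k'$-regular expander on $K$ nodes as the core, and attach chains of $k$-beads at $q$ distinct nodes. Use as many beads as fit within $N$ nodes, spread as evenly as possible. Append the at most $k$ leftover nodes as a path at the end of one chain. This spider has maximum degree at most $\max\{k,k'+1\}$. For large $N$, at most $K+q+k\leqslant s$ of its nodes have degree other than $k$.

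Every node whose degree is not $k'$ is either in a leg or is a base. So the set that defines $\eta_{k'}$ is contained in the union of the legs and $O(q)$ core nodes. We bound the mass of the legs by \eq{core}, and the mass of these core nodes by Theorem~\ref{thm:upper}. Since $q\lesssim\log^{5/2}N$,
\begin{align*}
\eta_{k'} &\lesssim \sqrt{\frac{\log^{3}N}{K}}+\frac{q}{\log^{3}N}+\frac{1}{N}\longrightarrow 0.
\end{align*}
Applying \eq{ratio} with $k$ in the first case and with $k'$ in the second proves the following.

\begin{theorem}\label{thm:rule}
Consider pp or ff goods on connected, simple, unweighted graphs of size $N$, under death-Birth updating, weak selection, and uniformly placed mutants.
\begin{enumerate}
\item[(i)] Suppose that all degrees are at most $\Delta$ and that all but $s$ nodes have degree $k$. If $s/\log^{3}N+1/N$ is below a constant depending only on $\Delta$, then
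\begin{align*}
(b/c)^{\ast} &= k+O_{\Delta}\left(\frac{s}{\log^{3}N}+\frac{1}{N}\right).
\end{align*}
\item[(ii)] Fix integers $k\geqslant 2$ and $k'\geqslant 3$, and let $s=s(N)$ satisfy $s/\log^{3}N\to\infty$. There are graphs of every sufficiently large size $N$, with degrees at most $\max\{k,k'+1\}$ and at most $s$ nodes of degree other than $k$, along which $(b/c)^{\ast}\to k'$.
\end{enumerate}
\end{theorem}

For example, there are large populations in which all but $\log^{3}N\cdot\log\log N$ individuals have $100$ neighbors, nobody has more, and producers are favored at $b/c=3.01$. On the other hand, adding or deleting $o(\log^{3}N)$ edges in a $k$-regular graph cannot change the limiting ratio, provided that the graph stays connected and its degrees stay bounded.

\section{Discussion}\label{sec:discussion}
The upper bound uses the diagonal constraint through one consequence, namely that $U_{\lambda}$ is superharmonic for a single walker. After \eq{super}, the proof needs only one-walker estimates. The idea of controlling collisions by Green's functions and resistances comes from work on whether two walkers on an infinite graph collide infinitely often \citep{barlow2012}. That work counts all collisions, whereas $\mu$ records only the first.

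The exponent $3$ is easiest to see in \eq{tradeoff}. Its second term is small when there are many more than $\log^{2}N$ legs. Each leg then competes with the core at $\log N$ length scales, so the first term is small when the core is larger by a further factor of $\log N$. Theorem~\ref{thm:upper} shows that no other bounded-degree design concentrates meetings on a set of smaller order. Some dependence on degrees is necessary, since the hub of a star has $\mu_{i}\geqslant\pi_{i}^{2}=1/4$.

Our results are asymptotic, and we have not tried to optimize the constants. For networks with a few thousand nodes, the algorithm of \citet{mcavoy2026} is the appropriate tool. It finds $r$, and hence $\mu$, on the way to the meeting times, and \eq{ratio} suggests inspecting this distribution to see which individuals set the critical ratio. Two questions remain open here: how small a remeeting time can be on a graph of bounded degree, and whether the threshold $\log^{3}N$ persists for multiplayer games, which involve three or more lineages.

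\begin{thebibliography}{99}

\bibitem[Addario-Berry et~al.(2016)]{addario2016}
L.~Addario-Berry, R.~I. Oliveira, Y.~Peres, and P.~Sousi.
Random walks colliding before getting trapped.
\emph{Electronic Journal of Probability}, 21, 2016. arXiv:1506.07845.

\bibitem[Aldous and Fill(2002)]{aldous2002}
D.~Aldous and J.~A. Fill.
\emph{Reversible Markov Chains and Random Walks on Graphs}.
Unfinished monograph, 2002.

\bibitem[Allen et~al.(2017)]{allen2017}
B.~Allen, G.~Lippner, Y.-T. Chen, B.~Fotouhi, N.~Momeni, S.-T. Yau, and M.~A. Nowak.
Evolutionary dynamics on any population structure.
\emph{Nature}, 544:227--230, 2017.

\bibitem[Allen et~al.(2019)]{allen2019}
B.~Allen, G.~Lippner, and M.~A. Nowak.
Evolutionary games on isothermal graphs.
\emph{Nature Communications}, 10, 2019. arXiv:1903.10478.

\bibitem[Barlow et~al.(2012)]{barlow2012}
M.~T. Barlow, Y.~Peres, and P.~Sousi.
Collisions of random walks.
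\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48:922--946, 2012.

\bibitem[Benjamini and Yadin(2014)]{benjamini2014}
I.~Benjamini and A.~Yadin.
Harmonic measure in the presence of a spectral gap.
arXiv:1402.0156, 2014.

\bibitem[Chen(2013)]{chen2013}
Y.-T. Chen.
Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs.
\emph{The Annals of Applied Probability}, 23:637--664, 2013.

\bibitem[Friedman(2008)]{friedman2008}
J.~Friedman.
A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Memoirs of the American Mathematical Society}, 195(910), 2008.

\bibitem[Lyons and Peres(2016)]{lyons2016}
R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem[McAvoy(2026)]{mcavoy2026}
A.~McAvoy.
Meeting times on graphs in near-cubic time.
arXiv:2604.18872, 2026.

\bibitem[McAvoy et~al.(2020)]{mcavoy2020}
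A.~McAvoy, B.~Allen, and M.~A. Nowak.
Social goods dilemmas in heterogeneous societies.
\emph{Nature Human Behaviour}, 4:819--831, 2020.

\bibitem[Ohtsuki et~al.(2006)]{ohtsuki2006}
H.~Ohtsuki, C.~Hauert, E.~Lieberman, and M.~A. Nowak.
A simple rule for the evolution of cooperation on graphs and social networks.
\emph{Nature}, 441:502--505, 2006.

\end{thebibliography}

\end{document}
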